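\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}[lemma]{Proposition}
\newtheorem{coro}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bW}{\overline W}
\newcommand{\bM}{\overline M}

\title{Brenier's Theorem for Stationary Processes\\ and the Reach of Convolutional Brenier GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convolutional network can represent a Brenier map only if that map is local, uniformly in the size of the signal. We prove this locality for every bounded stationary process with sufficiently fast decay of memory, including all geometrically ergodic Markov and hidden Markov models. For such a process the optimal stationary coupling with Gaussian white noise is unique and is given by a shift-equivariant map. This map is a limit of gradients of convex convolutional potentials. No density, log-concavity or weak interaction is assumed. If the differential entropy rate is finite, the map is an isomorphism of dynamical systems. On lattices of any dimension, in particular for images, we determine which laws convex convolutional potentials can generate to arbitrary accuracy per site: they are exactly the factors of i.i.d.\ fields. Hence convexity costs no expressive power. We deduce that a convolutional Brenier GAN learns every such law from a single growing sample, and that it learns the stationary Brenier map whenever this map exists.
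\end{abstract}

\noindent\textbf{Keywords:} Brenier potential $\bullet$ stationary optimal transport $\bullet$ convolutional generative adversarial networks $\bullet$ factors of i.i.d.

\section{Introduction}

Generative models for signals and images are often convolutional. They apply one local rule to white noise at every site, so the number of parameters does not grow with the number of sites. A theory of such models should measure the error per site, and its guarantees should hold uniformly in the size of the signal.

Drygala, Gottschalk, Kruse, Martin and M\"utze~\cite{DGKMM} introduced the Brenier GAN, whose generator is the gradient of a convex potential. They proved consistency for fully connected networks in a fixed dimension, for targets with a positive $C^{1,\alpha}$ density, and left the convolutional case open. Their control of the model error starts from Brenier's theorem~\cite{Bre}. In the convolutional case this starting point is missing. A Brenier map solves a global optimization problem, and its value at one site might depend on noise arbitrarily far away, even if the target has finite memory. In infinite volume this is the existence problem for shift-equivariant optimal maps, which was posed by Kolesnikov and Zaev~\cite{KZ}.

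Our main result, Theorem~\ref{thm:main}, solves this problem for maps from white noise to mixing sequences. Let $\nu$ be a bounded vector-valued stationary process whose $\beta$-mixing coefficients satisfy $\sum_j\sqrt{\beta(j)}<\infty$. Then exactly one stationary coupling of white noise and $\nu$ minimizes the quadratic cost per site, and it is induced by a map. The finite-dimensional Brenier maps converge to this map at an explicit rate. The target may be discrete or supported on a manifold, and it may be a nearest-neighbor Gibbs measure with an arbitrarily strong bounded interaction. If the differential entropy rate is finite, the map is invertible. Optimal transport then selects a canonical isomorphism with white noise, among those whose existence is known from Ornstein theory~\cite{Orn}.

The proof uses no regularity theory for the Monge--Amp\`ere equation. We compare the Brenier potential on $N$ sites with a slightly smoothed copy. A soft maximum of the two is convex, and it has curvature in the direction in which their gradients differ. Mixing forces this direction, on a block of any length, to lie near one of boundedly many vectors. Therefore, if the gradients differ macroscopically, every dyadic scale contributes a definite amount to the variance of a bounded vector field. This is impossible when there are many scales.

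For images the same statement would decide a form of the ground state uniqueness problem for the Edwards--Anderson spin glass (Remark~\ref{rem:EA}), and we do not prove it. Generative learning turns out not to need it. Theorem~\ref{thm:universal} shows, on every lattice $\Z^k$, that a target can be approximated by gradients of convex convolutional potentials if and only if it is a factor of an i.i.d.\ field. Unconstrained convolutional generators reach exactly the same class. The theorem also shows that a stationary Brenier map exists for a generic target in this class. Theorem~\ref{thm:learn} then gives consistency of adversarial training on a single sample.

Our setting differs from that of~\cite{DGKMM} in three ways. The latent noise is Gaussian. Convexity is built into the architecture. The loss is a Wasserstein loss~\cite{ACB} on patches, as the targets need not have densities.

Stationary transport costs go back to Ornstein~\cite{Orn} and to Gray, Neuhoff and Shields~\cite{GNS}. R\"uschendorf and Sei~\cite{RS} showed that sliding sums of convex gradients are optimal. This is the sufficiency half of a Brenier theorem, and it does not construct a map for a given target. The closest existence result is that of Kolesnikov and Zaev~\cite{KZ}, who map certain Gibbs measures \emph{to} white noise. Their entropy method uses the uniform log-concavity of the image measure, so it does not give the generative direction. Dimension-free bounds of Caffarelli type extend to Lipschitz perturbations of the log-density~\cite{Gwo}, but a sum of $N$ local interactions typically has a Lipschitz constant of order $\sqrt N$. We know of no earlier result that covers general Markov chains. Locality has also been used to obtain dimension-independent guarantees for density estimation~\cite{VTA} and for diffusion models~\cite{GLMRT}.

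Several of our tools have well-known origins. Comparing a boundary cost with Gaussian fluctuations is the Imry--Ma argument, see Aizenman and Wehr~\cite{AW}. The Ornstein--Uhlenbeck semigroup is used as in Chatterjee's theory of disorder chaos~\cite{Cha}. Covering a fixed fraction of space at each of many scales is reminiscent of the quasi-tilings of Ornstein and Weiss~\cite{OW87}. The same authors showed that finite-valued Bernoulli processes can be estimated from one trajectory~\cite{OW90}.

Section~2 introduces the framework. Section~3 proves the stationary Brenier theorem. Section~4 treats the generator error on general lattices, and Section~5 proves consistency. Section~6 lists what remains open.

\section{Notation and background on stationary transport}

\subsection{General notation}

We fix the lattice dimension $k$ and the number of channels $d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\succeq$ for the order on symmetric matrices. Distances in $\Z^k$ are taken in the maximum norm. An \emph{$n$-box} is a translate of $B_n=\{1,\dots,n\}^k$, and $x_B$ is the restriction of a field $x$ to $B$.

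Let $Q$ be the closed unit ball of $\R^d$. A \emph{target} is a shift-invariant probability measure $\nu$ on $Q^{\Z^k}$. Any bounded stationary field can be rescaled to this form. \emph{White noise} is a field $X$ of independent standard Gaussian vectors in $\R^d$, and its law is $\gamma$. The marginals on $B_n$ are $\nu_n$ and $\gamma_n$.

A target is a \emph{factor of i.i.d.} if it is the law of $Y_i=f((\xi_{i+j})_{j\in\Z^k})$, with $\xi$ i.i.d.\ and $f$ measurable. It is a \emph{block factor of range $r$} if $f$ depends only on sites within distance $r$ of the origin. In that case its restrictions to sets at mutual distance greater than $2r$ are independent. Every convolutional network with a finite receptive field, applied to white noise, generates a block factor.

\subsection{Transport per site}

Let $W_n$ be the $1$-Wasserstein distance on $Q^{B_n}$ for the metric $n^{-k}\sum_i|y_i-y_i'|$. For targets we apply $W_n$ to their marginals. Define
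\[
\bW(\nu,\nu')=\min\E|Y_0-Y_0'|,\qquad
\bM(\nu)=\max\E\langle X_0,Y_0\rangle,\qquad
M_n=\max\E\langle U,V\rangle .
\]
The first two extrema are over stationary couplings of $(\nu,\nu')$ and $(\gamma,\nu)$, and the third is over couplings of $(\gamma_n,\nu_n)$. They are attained by compactness. As in~\cite{GNS},
\begin{equation}\label{eq:limits}
W_n\le\bW=\lim_n W_n,\qquad n^{-k}M_n\ge\bM=\lim_n n^{-k}M_n .
\end{equation}
The inequalities follow by restriction. For the limits, tile $\Z^k$ with independent optimal couplings on $n$-boxes, shift at random and pass to a weak limit. Two stationary couplings can be glued along a common marginal by conditional independence. It follows that $\bW$ is a complete metric and that
\begin{equation}\label{eq:cont}
|\bM(\nu)-\bM(\nu')|\le\sqrt{2d\,\bW(\nu,\nu')}.
\end{equation}
Replacing $f$ by its conditional expectations shows that every factor of i.i.d.\ is a $\bW$-limit of block factors.

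A stationary coupling that attains $\bM(\nu)$ is called \emph{optimal}. Equivalently, it minimizes $\E|X_0-Y_0|^2$. We say that $T$ is the \emph{stationary Brenier map} of $\nu$ if the law of $(X,T(X))$ is the only optimal coupling. Such a map commutes with the shifts almost everywhere.

\subsection{Convolutional Brenier generators}

Let $\mathcal H_r$ be the set of finite convex functions on $(\R^d)^{B_r}$ whose gradient lies in $Q^{B_r}$ almost everywhere. For $\varphi\in\mathcal H_r$, the gradient of the formal potential $r^{-k}\sum_A\varphi(x_A)$, with $A$ running over all $r$-boxes, is
\[
G_\varphi(x)_i=r^{-k}\sum_{A\ni i}\nabla_{x_i}\big[\varphi(x_A)\big]\in Q .
\]
We write $\nu_\varphi=(G_\varphi)_\#\gamma$. This is a block factor of range $r$.

We call $\varphi$ a \emph{network} if it is the maximum of finitely many affine functions. The potential then consists of one convolutional layer, a maximum over the filters and sum pooling. Every $\varphi\in\mathcal H_r$ is a pointwise limit of maxima of finitely many of its tangent planes. The gradients converge almost everywhere and are bounded. Hence $G_\varphi(X)_0$ is an $L^2$-limit of outputs of networks.

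By Brenier's theorem there is $\phi_n\in\mathcal H_n$ such that $T_n=\nabla\phi_n$ pushes $\gamma_n$ to $\nu_n$ and attains $M_n$.

The optimality in the next lemma is due to R\"uschendorf and Sei~\cite{RS}.

\begin{lemma}\label{lem:opt}
For $\varphi\in\mathcal H_r$, the generator $G_\varphi$ is the stationary Brenier map of $\nu_\varphi$.
\end{lemma}
\begin{proof}
Let $(\tilde X,Y)$ be a stationary coupling of $\gamma$ and $\nu_\varphi$. By gluing we may assume that $Y=G_\varphi(X)$ with $(X,\tilde X)$ stationary. Convexity and stationarity give, with $B=B_r$,
\[
0=\E\varphi(\tilde X_B)-\E\varphi(X_B)\ge\E\langle\nabla\varphi(X_B),\tilde X_B-X_B\rangle=r^k\,\E\langle Y_0,\tilde X_0-X_0\rangle .
\]
So $(X,Y)$ is optimal. If equality holds, then $\nabla\varphi(X_B)$ is almost surely a subgradient at $\tilde X_B$. As $\varphi$ is almost surely differentiable there, we obtain $Y=G_\varphi(\tilde X)$.
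\end{proof}

\begin{lemma}\label{lem:stab}
Let $\bW(\nu^j,\nu)\to0$ and let $\pi^j$ be optimal for $\nu^j$. Then $(\pi^j)$ is tight and all its limit points are optimal for $\nu$. If moreover $\nu^j=\nu_{\varphi_j}$ and $\nu$ has a stationary Brenier map $T$, then $G_{\varphi_j}(X)_0\to T(X)_0$ in $L^2$.
\end{lemma}
\begin{proof}
The first marginal is fixed and the second has compact support. This gives tightness and the uniform integrability of $\langle X_0,Y_0\rangle$, so the first claim follows from \eqref{eq:cont}. In the second case, Lemma~\ref{lem:opt} shows that $(X,G_{\varphi_j}(X))$ converges in law to $(X,T(X))$. Thus $\|G_{\varphi_j}(X)_0-f(X)\|_{L^2}\to\|T(X)_0-f(X)\|_{L^2}$ for every bounded continuous $f$. The right-hand side can be made arbitrarily small.
\end{proof}

\section{Brenier's theorem for stationary processes}

In this section $k=1$.

\subsection{The boundary cost}

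We only require that the transport problem on an interval differs from the stationary one by a bounded amount.

\begin{assumption}\label{ass}
The target satisfies $\kappa:=\sup_n(M_n-n\bM)<\infty$.
\end{assumption}

Recall that the mixing coefficient $\beta(j)$ is the expected total variation distance between the law of $(Y_i)_{i\ge j}$ given $(Y_i)_{i\le0}$ and its unconditional law.

\begin{propo}\label{prop:mix}
We have $\kappa\le2\sqrt d\sum_{j\ge1}\sqrt{\beta(j)}$.
\end{propo}
\begin{proof}
Denote the right-hand side by $\kappa_0$. Goldstein's maximal coupling~\cite{Gol} couples two random sequences so that, for every $j$, the probability of a disagreement at some index $i\ge j$ equals the total variation distance between their laws from index $j$ on. Apply it conditionally on the past. This yields $(Y_1^*,\dots,Y_m^*)\sim\nu_m$, independent of $(Y_i)_{i\le0}$, with $\PP(Y_j\ne Y_j^*)\le\beta(j)$.

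Using independent randomization, couple $(X_{1-n},\dots,X_0)$ optimally to $(Y_{1-n},\dots,Y_0)$, and $(X_1,\dots,X_m)$ optimally to $Y^*$. The two Gaussian vectors are independent. Therefore
\[
M_{n+m}\ge M_n+M_m-\sum_{j=1}^m\E\big[|X_j||Y_j-Y_j^*|\big]\ge M_n+M_m-\kappa_0 .
\]
Iteration gives $M_{qn}\ge q(M_n-\kappa_0)$. Now let $q\to\infty$ and use \eqref{eq:limits}.
\end{proof}

Assumption~\ref{ass} therefore holds for finitely dependent processes, for geometrically ergodic Markov chains and for bounded functions of such chains. We impose it for the rest of the section. The letter $C$ denotes constants that depend only on $d$ and $\kappa$.

\subsection{Approximate subgradients}

Let $\phi_n^*$ be the Legendre transform of $\phi_n$, and let
\[
\Gamma_n(x,y)=\phi_n(x)+\phi_n^*(y)-\langle x,y\rangle\ge0 .
\]
For all $x,y,h$ we have
\begin{equation}\label{eq:sub}
\phi_n(x+h)\ge\phi_n(x)+\langle y,h\rangle-\Gamma_n(x,y).
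\end{equation}
Since $\Gamma_n$ vanishes on the graph of $T_n$,
\begin{equation}\label{eq:dual}
\int\phi_n\,d\gamma_n+\int\phi_n^*\,d\nu_n=M_n .
\end{equation}
Note that $\phi_n$ is $\sqrt n$-Lipschitz.

Throughout, $Z$ is a standard Gaussian vector. For $t\in(0,1]$ let
\[
P_tf(x)=\E f(\sqrt{1-t}\,x+\sqrt t\,Z).
\]
This operator preserves the Gaussian measure. It multiplies the Hermite component $f^{(j)}$ of degree $j$ by $(1-t)^{j/2}$.

The first lemma says that, after smoothing, an almost optimal coupling is close to the Brenier map.

\begin{lemma}\label{lem:smooth}
Let $(U,V)$ be a coupling of $\gamma_n$ and $\nu_n$ with $\E\Gamma_n(U,V)\le\kappa$, and let $v(x)=\E[V\mid U=x]$. Then
\[
\int|P_tv-P_tT_n|^2\,d\gamma_n\le2\kappa\sqrt{n/t}.
\]
\end{lemma}
\begin{proof}
Let $g(x)=\E[\Gamma_n(U,V)\mid U=x]$. By \eqref{eq:sub}, for almost every $x$ and all $h$ we have $\phi_n(x+h)\ge\phi_n(x)+\langle v(x),h\rangle-g(x)$. Fix $x$ and put $f(h)=\E\phi_n(\sqrt{1-t}\,x+\sqrt tZ+h)$. Averaging gives
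\[
f(h)\ge f(0)+\langle P_tv(x),h\rangle-P_tg(x).
\]
We have $\nabla f(0)=P_tT_n(x)$. For a unit vector $e$, Gaussian integration by parts and $|T_n|\le\sqrt n$ give $\partial_e^2f\le\sqrt{n/t}$. Hence
\[
\langle P_tv(x)-P_tT_n(x),h\rangle\le P_tg(x)+\tfrac12\sqrt{n/t}\,|h|^2 .
\]
Optimizing in $h$ yields $|P_tv-P_tT_n|^2\le2\sqrt{n/t}\,P_tg$. Integrate this inequality.
\end{proof}

The second lemma says that approximate subgradients lie near boundedly many vectors, whatever the value of $n$. Their differences thus have a conditional second moment matrix with an eigenvalue of order $n$.

\begin{lemma}\label{lem:few}
Let $\mathcal F$ be a $\sigma$-algebra and let $U\sim\gamma_n$ be $\mathcal F$-measurable. Let $V,V'$ be random vectors in $Q^n$ with
\[
\E\Gamma_n(U,V)+\E\Gamma_n(U,V')\le b,\qquad b\ge1 .
\]
Let $D$ be a random vector with $D\in\{0,V-V'\}$ almost surely and $\E|D|^2\ge\sigma n>0$. Then, with a universal constant $C_0$,
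\[
\E\big\|\E[DD^T\mid\mathcal F]\big\|_F^2\ge n^2\exp(-C_0\,d\,b\,\sigma^{-4}).
\]
\end{lemma}
\begin{proof}
Put $K=32b/\sigma$ and $A(u)=\{y\in Q^n:\Gamma_n(u,y)\le K\}$. This set is nonempty. Let $w(u)=\E\sup_{y\in A(u)}\langle y,Z\rangle\ge0$ be its Gaussian width. Apply \eqref{eq:sub} with $h=\epsilon Z$ and $Z$ independent of $U$. Since $U+\epsilon Z$ has the law of $\sqrt{1+\epsilon^2}\,U$, we get
\[
\epsilon\,\E w(U)\le K+\E\phi_n(\sqrt{1+\epsilon^2}\,U)-\E\phi_n(U)\le K+\tfrac12\epsilon^2\sqrt d\,n .
\]
The choice $\epsilon=\sqrt{K/n}$ gives $\E w(U)\le2\sqrt{dKn}$.

Since $|D|^2\le4n$, we have $\sigma\le4$ and $\PP(|D|^2\ge\sigma n/2)\ge\sigma/8$. By two applications of Markov's inequality, the event
\[
\mathcal E=\big\{|D|^2\ge\sigma n/2,\quad V,V'\in A(U),\quad w(U)\le64\sqrt{dKn}/\sigma\big\}
\]
has probability at least $\sigma/8-2\sigma/32=\sigma/16$.

Sudakov's inequality~\cite[Theorem 3.18]{LT} states that a set of Gaussian width $w$ can be covered by $\exp(C_1w^2/\rho^2)$ balls of radius $\rho$, with $C_1$ universal. On $\mathcal E$ the vector $D$ lies in $A(U)-A(U)$, which has width $2w(U)$. This set can therefore be divided into at most $J=\exp(C_2\,d\,b\,\sigma^{-4})$ parts of diameter at most $\sqrt{\sigma n/2}$. The parts depend only on $U$.

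Take two copies of $(D,\mathbf 1_{\mathcal E})$ that are conditionally independent given $\mathcal F$, and call their vectors $D$ and $\tilde D$. By the Cauchy--Schwarz inequality, the probability that both events occur and both vectors lie in the same part is at least
\[
\E\big[\PP(\mathcal E\mid\mathcal F)^2\big]/J\ge(\sigma/16)^2/J .
\]
In that case $2\langle D,\tilde D\rangle=|D|^2+|\tilde D|^2-|D-\tilde D|^2\ge\sigma n/2$. Consequently
\[
\E\big\|\E[DD^T\mid\mathcal F]\big\|_F^2=\E\langle D,\tilde D\rangle^2\ge\frac{\sigma^4n^2}{4096\,J}.
\]
The claim follows because $\sigma^4/4096\ge\exp(-4096\,\sigma^{-4})$.
\end{proof}

\subsection{Noise stability of the Brenier map}

Lemma~\ref{lem:smooth} gives a small error per site when $t\gg1/n$. The key step is that the Brenier map tolerates this much noise.

\begin{propo}\label{prop:noise}
Let $N\ge16$ and $\tau=\sqrt{\log N}/N$. Then
\[
\sigma:=\frac1N\int|T_N-P_\tau T_N|^2\,d\gamma_N\le C(\log\log N)^{-1/4}.
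\]
\end{propo}
\begin{proof}
We may assume $\sigma\ge16/\sqrt N$. Write $\phi=\phi_N$, $T=T_N$ and $T'=P_\tau T$, and let $X\sim\gamma_N$. Normalize $\phi$ to have mean zero.

\emph{Step 1: the potentials are close.} The function $\phi'=(1-\tau)^{-1/2}P_\tau\phi$ is convex, and $\nabla\phi'=T'$ takes values in $Q^N$. Put $F=\phi-\phi'$. Since $(1-(1-\tau)^{(j-1)/2})^2\le j\tau$ for $j\ge1$,
\[
\E F(X)^2\le\tau\sum_{j\ge1}j\,\E\phi^{(j)}(X)^2=\tau\,\E|T(X)|^2\le\sqrt{\log N}.
\]
Define $L>0$ by $L^2=16\sqrt{\log N}/\sigma$, and let $D=\mathbf 1_{\{|F|<L\}}(T-T')$. Chebyshev's inequality and $|T-T'|^2\le4N$ give
\begin{equation}\label{eq:D}
\E|D(X)|^2\ge\tfrac34\sigma N .
\end{equation}

\emph{Step 2: a soft maximum.} Let $\theta(u)$ be the projection of $(u+L)/(2L)$ onto $[0,1]$, and set
\[
S=\theta(F)\,T+(1-\theta(F))\,T' .
\]
This field takes values in $Q^N$. The function $\theta(F)$ is Lipschitz, and the distributional derivatives $\nabla T$ and $\nabla T'$ are positive semidefinite matrix measures. Since $\nabla F=T-T'$, the product rule gives
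\[
\nabla S=\theta(F)\nabla T+(1-\theta(F))\nabla T'+\frac1{2L}DD^T\,dx\succeq\frac1{2L}DD^T\,dx .
\]
For $0<t<1$ let $H_t=(1-t)^{-1/2}\nabla P_tS$. This is the convolution of $\nabla S$ with the Gaussian kernel of variance $t$, evaluated at $\sqrt{1-t}\,x$. Hence $H_t\succeq(2L)^{-1}P_t(DD^T)\succeq0$. The Hermite expansion gives
\[
\int_0^1\E\|H_t(X)\|_F^2\,dt=\sum_{j\ge1}\int_0^1j(1-t)^{j-1}dt\;\E|S^{(j)}(X)|^2\le N .
\]
The Frobenius norm is monotone on positive semidefinite matrices. We conclude that
\begin{equation}\label{eq:budget}
\int_0^1\E\|P_t(DD^T)(X)\|_F^2\,dt\le4L^2N .
\end{equation}

\emph{Step 3: each scale contributes.} Let $n\le\sqrt N$ be a power of two and let $1/(2n)<t<1/n$. Write $X=\sqrt{1-t}\,U+\sqrt tZ$ with $U,Z$ independent standard Gaussian vectors. Then $P_t(DD^T)(U)=\E[D(X)D(X)^T\mid U]$.

Divide $\{1,\dots,N\}$ into $q=\lfloor N/n\rfloor$ consecutive blocks $B$ of length $n$ and a remainder. Put $a_B=\E\langle X_B,T(X)_B\rangle$, so that $|a_B|\le\sqrt d\,n$. The remainder contributes at most $M_{N-qn}$ to $\E\langle X,T(X)\rangle=M_N$, where $M_0=0$. By \eqref{eq:limits} and Assumption~\ref{ass},
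\begin{equation}\label{eq:blocks}
\sum_B(M_n-a_B)\le qM_n+M_{N-qn}-M_N\le(q+1)\kappa\le2q\kappa .
\end{equation}
Each $T(X)_B$ has law $\nu_n$, and Jensen's inequality gives $\E\phi_n^*(T'(X)_B)\le\int\phi_n^*\,d\nu_n$. With \eqref{eq:dual} this yields
\begin{align*}
\E\Gamma_n(U_B,T(X)_B)&=M_n-\sqrt{1-t}\;a_B\le M_n-a_B+\sqrt d,\\
\E\Gamma_n(U_B,T'(X)_B)&\le M_n-\sqrt{(1-t)(1-\tau)}\;a_B\le M_n-a_B+2\sqrt d .
\end{align*}
Here we used $t,\tau\le1/n$.

The remainder contributes at most $4n\le\sigma N/4$ to \eqref{eq:D}. So the average of $\E|D(X)_B|^2$ over the blocks is at least $\sigma n/2$. Choose $B$ uniformly at random, independently of $(U,Z)$. We apply Lemma~\ref{lem:few} to $U_B$, $T(X)_B$, $T'(X)_B$ and $D(X)_B$, with $\mathcal F$ generated by $(U,B)$. By \eqref{eq:blocks} we can take $b=4\kappa+3\sqrt d$. Keeping only the diagonal blocks of the matrix, and using $qn\ge N/2$, we obtain
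\[
\E\|P_t(DD^T)(U)\|_F^2\ge qn^2e^{-C\sigma^{-4}}\ge\tfrac12Nn\,e^{-C\sigma^{-4}} .
\]

\emph{Step 4: summation.} Each interval $(1/(2n),1/n)$ thus contributes at least $\frac14Ne^{-C\sigma^{-4}}$ to \eqref{eq:budget}. These intervals are disjoint, and there are at least $\frac12\log N$ of them. Hence $\log N\le32L^2e^{C\sigma^{-4}}$, that is,
\[
\sqrt{\log N}\le512\,\sigma^{-1}e^{C\sigma^{-4}} .
\]
Since $\sigma\le4$, taking logarithms gives $\log\log N\le C\sigma^{-4}$.
\end{proof}

\subsection{Existence, uniqueness and locality}

We combine Lemma~\ref{lem:smooth} with Proposition~\ref{prop:noise}.

\begin{theorem}\label{thm:main}
Let $k=1$ and let $\nu$ satisfy Assumption~\ref{ass}. This is the case if $\sum_j\sqrt{\beta(j)}<\infty$. Then the optimal stationary coupling of white noise and $\nu$ is unique, and it is induced by a shift-equivariant map $T$. For all $N\ge16$,
\[
\E|T(X)_0-G_{\phi_N}(X)_0|^2\le\frac1N\,\E|T(X)_{B_N}-\nabla\phi_N(X_{B_N})|^2\le\frac{C}{(\log\log N)^{1/8}},
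\]
where $C$ depends only on $d$ and $\kappa$.
\end{theorem}
\begin{proof}
Let $(X,Y)$ be any optimal stationary coupling, and put $U=X_{B_N}$ and $V=Y_{B_N}$. We use the norm $\|\cdot\|^2=N^{-1}\E|\cdot|^2$ on random vectors in $(\R^d)^N$. By \eqref{eq:dual}, $\E\Gamma_N(U,V)=M_N-N\bM\le\kappa$.

Let $\mathcal A$ be the operator that takes the conditional expectation given $U$ and then applies $P_\tau$, with $\tau=\sqrt{\log N}/N$. It is self-adjoint and $0\le\mathcal A\le1$. Lemma~\ref{lem:smooth} and Proposition~\ref{prop:noise} give
\[
\epsilon:=\|\mathcal AV-T_N(U)\|\le\sqrt{2\kappa}\,(\log N)^{-1/8}+C(\log\log N)^{-1/8}.
\]
Both $V$ and $T_N(U)$ have law $\nu_N$, so $\|V\|=\|T_N(U)\|\le1$. Since $\mathcal A^2\le\mathcal A$,
\[
\|V-\mathcal AV\|^2\le\|V\|^2-\|\mathcal AV\|^2=\|T_N(U)\|^2-\|\mathcal AV\|^2\le2\epsilon .
\]
Therefore $\|V-T_N(U)\|^2\le4\epsilon+2\epsilon^2\le C(\log\log N)^{-1/8}$.

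The vector $G_{\phi_N}(X)_0$ is the average, over the $N$ intervals $B\ni0$ of length $N$, of the entry of $T_N(X_B)$ at site $0$. By Jensen's inequality and stationarity,
\[
\E|Y_0-G_{\phi_N}(X)_0|^2\le\|V-T_N(U)\|^2 .
\]
So $Y_0$ is the $L^2$-limit of $G_{\phi_N}(X)_0$. This limit is a function of $X$, and it does not depend on the chosen coupling.
\end{proof}

For the inverse map we follow the entropy method of~\cite{KZ}.

\begin{coro}\label{cor:iso}
Suppose in addition that each $\nu_n$ has a density, with differential entropy $h_n$, and that $h=\inf_nh_n/n>-\infty$. Then $X$ is almost surely a function of $T(X)$. Thus $T$ is an isomorphism between the two shift systems.
\end{coro}
\begin{proof}
Let $\mu,\mu'$ have densities, and let $S,S'$ be their Brenier maps to the standard Gaussian measure. The generalized Talagrand inequality~\cite[Theorem 2.2]{KZ} states that $\int|S-S'|^2d\mu\le2\,d_{KL}(\mu\|\mu')$.

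Let $S_n=T_n^{-1}$, and take $\mu=\nu_{qn}$ and $\mu'=\nu_n^{\otimes q}$. Then $S'$ acts by $S_n$ on each block, and $d_{KL}(\mu\|\mu')=qh_n-h_{qn}\le q(h_n-nh)$. For a uniformly chosen block $B$ this gives
\[
\E\big|X_B-S_n\big(T_{qn}(X_{B_{qn}})_B\big)\big|^2\le2(h_n-nh).
\]
The vectors $T_{qn}(X_{B_{qn}})_B$ and $T(X)_B$ both have law $\nu_n$. By Theorem~\ref{thm:main} their $L^2$-distance tends to zero as $q\to\infty$. Approximating $S_n$ in $L^2(\nu_n)$ by Lipschitz maps, we obtain
\[
\frac1n\E|X_{B_n}-S_n(T(X)_{B_n})|^2\le2(h_n/n-h).
\]
By stationarity, the left-hand side is at least $\E|X_0-\E[X_0\mid T(X)]|^2$. The right-hand side tends to zero because $h_n$ is subadditive.
\end{proof}

The corollary applies to every Markov chain on $[0,1]$ whose transition density lies between two positive constants. This includes nearest-neighbor Gibbs measures with a bounded interaction at every positive temperature.

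\begin{remark}\label{rem:EA}
Ergodicity cannot replace Assumption~\ref{ass}. The alternating sequence of signs with a random phase is ergodic but not mixing, so it is not a factor of white noise. It has $M_n-n\bM=\sqrt{2n/\pi}$.

For $k=d=2$, let $s$ be a field of independent fair signs and let $Y_i=2^{-1/2}(s_is_{i+e_1},s_is_{i+e_2})$. This is a block factor of range one. Up to scaling, $\nu_n$ is uniform on a group of sign patterns, and multiplication by these patterns preserves $\gamma_n$. Hence $\phi_n(x)=\max_{y\in\operatorname{supp}\nu_n}\langle x,y\rangle$. So $T_n(x)$ is the bond configuration of the Edwards--Anderson ground state with couplings $x$. The conclusion of Theorem~\ref{thm:main} would say that this ground state is asymptotically determined by nearby couplings. This is a form of the uniqueness question studied in~\cite{NS}.
\end{remark}

\section{The generator error on general lattices}

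Now $k$ is arbitrary. The natural idea is to apply $T_R$ on the boxes of a tiling. A fixed tiling is not shift-invariant, and a rule that reads the tiling from the noise will in general destroy convexity. We let the potential choose the boxes, by maximizing over packings. If only a small fraction of space is covered, this choice is local. It reveals little information per site, and it can be repeated at larger scales.

\subsection{Improving a convex generator}

\begin{propo}\label{prop:improve}
There is $\theta_0=\theta_0(k)>0$ with the following property. Let $\nu$ be a block factor, let $\varphi\in\mathcal H_r$ and let $\epsilon>0$. Then there are $n$ and $\varphi'\in\mathcal H_n$ with
\[
\bW(\nu_{\varphi'},\nu)\le(1-\theta_0)\bW(\nu_\varphi,\nu)+\epsilon .
\]
\end{propo}
\begin{proof}
Let $r_0$ be the range of $\nu$, put $\rho=2\max\{r,r_0\}$, and let $R\ge2\rho$. In this proof $B$ denotes an $R$-box and $A$ an $r$-box. Let $B^+$ be the set of sites within distance $\rho$ of $B$. Two distinct $R$-boxes \emph{conflict} if their enlargements intersect. A \emph{packing} is a family without conflicts.

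\emph{Step 1: choosing a packing.} For $\xi\in Q^{B_R}$ define the score
\[
s_B(x)=\Big(1-\frac1R\Big)\phi_R(x_B)+\frac1R\langle\xi,x_B\rangle-r^{-k}\sum_{A\cap B\ne\emptyset}\varphi(x_A).
\]
It depends only on $x_{B^+}$. A random vector has at most countably many atoms, so we can choose $\xi$ such that $\nabla_{x_B}s_B(X)\ne0$ almost surely. The gradient of a Lipschitz function vanishes almost everywhere on each level set. Hence $s_B(X)$ has no atoms, and there is $\lambda\in\R$ with
\[
\PP\Big(\max_{a\in B_R}s_{a+B_R}(X)>\lambda\Big)=p:=6^{-k5^k}.
\]
Call $B$ \emph{active} if $s_B(X)>\lambda$. Call $z\in\Z^k$ \emph{occupied} if $a+B_R$ is active for some $a\in Rz+B_R$. Each point is occupied with probability $p$, and points at mutual distance at least $3$ are occupied independently. Conflicting boxes belong to points at distance at most $2$.

There are at most $5^{k\ell}$ self-avoiding paths of $\ell$ points that start at a given point and have steps of length at most $2$. Each contains at least $\ell/5^k$ points at mutual distance at least $3$. So one of these paths is fully occupied with probability at most $(5/6)^{k\ell}$. Hence, almost surely, all clusters of active boxes in the conflict graph are finite.

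In each cluster select a packing that maximizes $\sum_B(s_B-\lambda)$, breaking ties lexicographically. The union $\mathcal P(X)$ is a packing, and it commutes with shifts. Every active box is selected or conflicts with a selected box, since otherwise it could be added. A union bound therefore gives
\begin{equation}\label{eq:theta}
\theta:=R^k\,\PP(B_R\in\mathcal P(X))\ge p/5^k=:\theta_0 .
\end{equation}
Note that $\theta\le1$ is the probability that a given site lies in a selected box.

For a packing $P$ put $S^P=G_\varphi+\sum_{B\in P}\nabla s_B$. On each $B\in P$ this field equals $(1-1/R)T_R(x_B)+\xi/R$. Outside all the enlargements it equals $G_\varphi$. On the margins $B^+\setminus B$ it is obtained by deleting terms from the average that defines $G_\varphi$. So its values lie in $Q$. We set $S(x)=S^{\mathcal P(x)}(x)$.

\emph{Step 2: $S$ is a limit of convex generators.} Fix an $n$-box $\Lambda$ and the values of $x$ outside $\Lamb da$. Almost surely, the active boxes with $B^+\cap\Lambda=\emptyset$ form finite clusters. Let $\mathcal K$ consist of all boxes with $B^+\cap\Lambda\ne\emptyset$, together with those clusters that conflict with one of them. This family is finite and does not depend on $x_\Lambda$. For each packing $P\subset\mathcal K$ consider
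\[
x_\Lambda\mapsto r^{-k}\sum_{A\cap\Lambda\ne\emptyset}\varphi(x_A)+\sum_{B\in P}(s_B(x)-\lambda).
\]
This function is convex. Indeed, an $r$-box meets at most one member of $P$, so every subtracted term either cancels or does not depend on $x_\Lambda$.

The active members of $\mathcal K$ form a union of complete clusters. The maximum over $P$ is thus attained at $\mathcal P(x)\cap\mathcal K$. This maximum is convex, and its gradient is $S(x)_\Lambda$ almost everywhere. Normalize it to vanish at zero and average over the exterior values. We obtain $\varphi_n\in\mathcal H_n$ with $\nabla\varphi_n(X_\Lambda)=\E[S(X)_\Lambda\mid X_\Lambda]$. Consequently
\begin{equation}\label{eq:approxS}
G_{\varphi_n}(X)_0=n^{-k}\sum_{\Lambda\ni0}\E[S(X)_0\mid X_\Lambda]\longrightarrow S(X)_0\quad\text{in }L^2 .
\end{equation}

\emph{Step 3: a fixed packing.} Let $P$ be a deterministic packing. Let $E_P$ be the set of sites of $B_N$ that lie in a margin, and let $O_P$ be the set of those outside all enlargements. Let $\mu^P$ be the law of $S^P(X)$ on $B_N\setminus E_P$.

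Under both $\mu^P$ and $\nu$, the restrictions to $O_P$ and to the individual boxes of $P$ are independent. On a box the two laws can be coupled at cost $2/R$ per site. On $O_P$ they can be coupled at cost $e:=\bW(\nu_\varphi,\nu)$ per site. Write $\mathsf W$ for the Wasserstein distance with the unnormalized cost $\sum_i|y_i-y_i'|$. On $B_N\setminus E_P$ we then have
\begin{equation}\label{eq:fixed}
\mathsf W(\mu^P,\nu)\le e|O_P|+2N^k/R .
\end{equation}

Represent each box by its own copy of the block factor $\nu$. Then $\mu^P$ is the law of a function of independent inputs. Each output depends on at most $K=(\rho+1)^k$ inputs, and each input affects at most $K$ outputs. The number $K$ does not depend on $R$.

A function $f$ that is $1$-Lipschitz for the unnormalized cost therefore depends on at most $KN^k$ inputs, with oscillation at most $2K$ in each. The bounded differences inequality~\cite{McD} gives $\log\E e^{u(f-\E f)}\le u^2K^3N^k/2$. The variational formula for relative entropy now yields, as in~\cite{BG},
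\begin{equation}\label{eq:T1}
\mathsf W(\mu,\mu^P)\le\sqrt{2K^3N^k\,d_{KL}(\mu\|\mu^P)}\qquad\text{for all }\mu .
\end{equation}

\emph{Step 4: the selected packing.} Let $\mathcal P_N$ consist of the selected boxes whose enlargement meets $B_N$. There are at most $(N+2R)^k$ candidates, and each is selected with probability at most $R^{-k}$. So the entropy of $\mathcal P_N$ is at most $(N+2R)^k\eta(R^{-k})$, where $\eta$ is the binary entropy function.

Given $\mathcal P_N=P$, the law of $S(X)$ on $B_N\setminus E_P$ has density at most $1/\PP(\mathcal P_N=P)$ with respect to $\mu^P$. Apply \eqref{eq:T1} and \eqref{eq:fixed}, and charge $2$ for each site of $E_P$. Then average over $P$, using the convexity of $\mathsf W$ and the concavity of the square root. We have
\[
\E|O_{\mathcal P_N}|\le(1-\theta)N^k,\qquad\E|E_{\mathcal P_N}|\le\big((1+2\rho/R)^k-1\big)N^k .
\]
Divide by $N^k$ and let $N\to\infty$. By \eqref{eq:limits} and \eqref{eq:theta},
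\[
\bW(S_\#\gamma,\nu)\le(1-\theta_0)e+\frac2R+2\big((1+2\rho/R)^k-1\big)+\sqrt{2K^3\eta(R^{-k})}.
\]
The last three terms vanish as $R\to\infty$. Choose $R$ large, and then choose $n$ large in \eqref{eq:approxS}.
\end{proof}

\subsection{Universal approximation}

Let $\mathcal B$ be the set of targets that are factors of i.i.d. We use three facts from Ornstein theory for $\Z^k$-actions~\cite{Orn,OW87}. Here \emph{Bernoulli} means isomorphic to an i.i.d.\ field, possibly a constant one.
\begin{enumerate}
\item[(i)] Factors of Bernoulli systems are Bernoulli.
\item[(ii)] Over a fixed finite alphabet, the Bernoulli fields are closed for the distance $\bar d$. This is the minimum of $\PP(Y_0\ne Y_0')$ over stationary couplings.
\item[(iii)] A system generated by an increasing sequence of Bernoulli factors is Bernoulli.
\end{enumerate}

\begin{theorem}\label{thm:universal}
Let $k\ge1$. A target $\nu$ satisfies
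\[
\inf\{\bW(\nu_\varphi,\nu):\varphi\text{ is a network}\}=0
\]
if and only if $\nu\in\mathcal B$. Moreover, $(\mathcal B,\bW)$ is complete, and the targets with a stationary Brenier map form a dense $G_\delta$ subset of it.
\end{theorem}
\begin{proof}
For a block factor $\nu$, let $e$ be the infimum of $\bW(\nu_\varphi,\nu)$ over $\bigcup_r\mathcal H_r$. Proposition~\ref{prop:improve} gives $e\le(1-\theta_0)e$, so $e=0$. Networks approximate all these generators, and block factors are dense in $\mathcal B$. This proves sufficiency.

For necessity and completeness it is enough to show that $\mathcal B$ is closed. Let $\nu^j\in\mathcal B$ converge to $\nu$. Choose increasing finite partitions of $Q$ whose diameters tend to zero and whose boundaries are null for $\nu_1$. For each partition, the quantizations of $\nu^j$ are Bernoulli by (i), and they converge in $\bar d$ to the quantization of $\nu$. By (ii) and (iii), $\nu$ is Bernoulli and hence belongs to $\mathcal B$.

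For a stationary coupling $\pi$ put $v(\pi)=\E|Y_0-\E[Y_0\mid X]|^2$. This is the infimum of $\E|Y_0-f(X)|^2$ over bounded continuous $f$, so it is weakly upper semicontinuous. By Lemma~\ref{lem:stab}, the targets that have an optimal coupling with $v(\pi)\ge1/j$ form a closed set.

A target avoids all these closed sets exactly when each of its optimal couplings is induced by a map. In that case the optimal coupling is unique, because the average of two different ones would not be induced by a map. This gives the $G_\delta$ property. Density follows from Lemma~\ref{lem:opt} and the first part.
\end{proof}

\section{Consistency from a single sample}

We observe one realization of $Y\sim\nu$ on $B_N$. We cut it into $m=\lfloor N/R\rfloor^k$ disjoint patches on a grid of $R$-boxes, and denote their empirical law by $\hat\nu$. The adversarial loss is
\[
\hat L(\varphi)=\sup_f\Big\{\int f\,d\hat\nu-\E f\big(G_\varphi(X)_{B_R}\big)\Big\}=W_R(\hat\nu,\nu_\varphi),
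\]
where the discriminators $f$ are the $1$-Lipschitz functions for the normalized metric on $Q^{B_R}$. Let $\mathcal N_r$ be the set of networks with window size at most $r$. For a trained network $\hat\varphi\in\mathcal N_r$ we use, as in~\cite{DGKMM}, a training error, a generator error and a sample error:
\[
\Delta_T=\hat L(\hat\varphi)-\inf_{\varphi\in\mathcal N_r}\hat L(\varphi),\qquad
\Delta_G=\inf_{\varphi\in\mathcal N_r}\bW(\nu_\varphi,\nu),\qquad
\Delta_S=W_R(\hat\nu,\nu).
\]

\begin{assumption}\label{ass:learn}
As $N\to\infty$, the window and patch sizes satisfy $r\to\infty$, $r/R\to0$ and $R^k/\log N\to0$. Moreover $\Delta_T\to0$ in probability.
\end{assumption}

The sizes can be chosen without knowledge of $\nu$.

\begin{lemma}\label{lem:patch}
If $\nu'$ and $\nu''$ are block factors of range $r$ and $R>2r$, then $\bW(\nu',\nu'')\le W_R(\nu',\nu'')+4kr/R$.
\end{lemma}
\begin{proof}
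Tile $B_{qR}$ with $R$-boxes, and remove the last $2r$ layers of each box in every direction. The remaining pieces are independent under both laws. Couple them independently, by restricting a coupling that attains $W_R$. The removed sites form a fraction of at most $2kr/R$, and each costs at most $2$. Let $q\to\infty$.
\end{proof}

\begin{theorem}\label{thm:learn}
Let $\nu$ be a factor of i.i.d.\ and let Assumption~\ref{ass:learn} hold. Then $\bW(\nu_{\hat\varphi},\nu)\to0$ in probability. If $\nu$ has a stationary Brenier map $T$, in particular under the hypothesis of Theorem~\ref{thm:main}, then also
\[
\int|G_{\hat\varphi}(x)_0-T(x)_0|^2\,d\gamma(x)\longrightarrow0\quad\text{in probability}.
\]
\end{theorem}
\begin{proof}
Fix $\epsilon\in(0,1)$. Choose a block factor $Y'\sim\nu'$ of some range $r_0$, jointly stationary with $Y$, such that $\E|Y_0-Y_0'|\le\epsilon$. Let $N$ be so large that $r\ge r_0$ and $R>2r$. The triangle inequality gives $W_R(\nu_{\hat\varphi},\nu)\le\Delta_T+\Delta_G+2\Delta_S$. Applying Lemma~\ref{lem:patch} to $\nu_{\hat\varphi}$ and $\nu'$, we get
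\[
\bW(\nu_{\hat\varphi},\nu)\le\Delta_T+\Delta_G+2\Delta_S+4kr/R+2\epsilon .
\]
By Theorem~\ref{thm:universal}, $\Delta_G\to0$.

Let $\hat\nu'$ be the empirical patch law of $Y'$. Then $\E\Delta_S\le2\epsilon+\E W_R(\hat\nu',\nu')$. Partition $Q^{B_R}$ into $J\le(5/\epsilon)^{dR^k}$ cells of diameter at most $\epsilon$, with $\nu'$-probabilities $p_j$. Each patch of $Y'$ is independent of all but $3^k$ patches. So the empirical frequency $\hat p_j$ has variance at most $3^kp_j/m$. Hence
\[
\E W_R(\hat\nu',\nu')\le\epsilon+\sum_j\E|\hat p_j-p_j|\le\epsilon+\sqrt{3^kJ/m}.
\]
The last term tends to zero because $R^k=o(\log N)$. Since $\epsilon$ was arbitrary, the first claim follows. The second follows from Lemma~\ref{lem:stab}, applied along almost surely convergent subsequences.
\end{proof}

By Theorem~\ref{thm:universal}, the first conclusion fails for every target outside $\mathcal B$, whatever the training procedure.

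\section{Conclusion}

For sequences with sufficiently fast mixing, Brenier's theorem holds in shift-equivariant form, and a convolutional Brenier GAN recovers the map from one trajectory. On every lattice, convex convolutional potentials generate and learn exactly the factors of i.i.d.\ fields.

Three questions remain open here. For $k\ge2$ we obtain the stationary Brenier map only for generic targets, and Remark~\ref{rem:EA} shows what a theorem for all block factors would entail. The rate in Theorem~\ref{thm:main} is very slow and is probably far from optimal for Markov chains, while Theorems~\ref{thm:universal} and~\ref{thm:learn} give no useful bound on the network size. Finally, as in~\cite{DGKMM}, we do not analyze the optimization that controls the training error.

\end{document}
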